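# Worst-Case Limits of Dual Variable Regression in State-Augmented Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sum-rate maximization under minimum-rate constraints in an $N$-user interference network. State-augmented policies imitate dual gradient descent on this problem, and dual variable regression seeks to accelerate them by predicting the initial multipliers. We determine the worst-case value of this prediction for dual descent with exact Lagrangian maximizers and one constant step size. When rates are bounded and the optimal multipliers sum to $O(N)$, zero initialization keeps the average rates within $\epsilon$ of feasibility and per-user optimality after $O(N/\epsilon^2)$ iterations. For every $N\ge3$ and small $\epsilon$, we construct such a network on which every step size and every permutation-equivariant initialization needs $\Omega(N/\epsilon^2)$ iterations. For three or four users, the initialization may be arbitrary. The network has no fading and only one active constraint, and a schedule of period four solves it exactly. The delay comes from hysteresis created by the multipliers of the inactive constraints. Three users are necessary: with two, the optimal multiplier and a small step size always give $O(1/\epsilon)$ iterations.

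## I. Introduction

Dual subgradient methods are a standard tool for allocating wireless resources under constraints on average performance [2]. Their averaged decisions reach accuracy $\epsilon$ in $O(1/\epsilon^2)$ iterations [3], [4]. Much of this delay is usually attributed to the time that the multipliers take to reach their optimal values. Accordingly, several methods supply known or learned multipliers to the algorithm [5], [6]. Alternatively, discarding the transient gives convergence times of $O(1/\epsilon)$ or $O(1/\epsilon^{1.5})$, with constants that depend on the growth of the dual function [7].

State-augmented algorithms train a policy that maps multipliers to Lagrangian maximizers, so that only the dual updates are run online [8]–[10]. Uslu, NaderiAlizadeh, Eisen and Ribeiro [1] add *dual variable regression*, in which a graph neural network (GNN) predicts the initial multipliers from the channel gains. This roughly halves the transient in their power control experiments. Their analysis suggests that more may be possible, since the transient term in their bound on the averaged dual iterates vanishes when the prediction is exact.

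In this paper, we show that prediction cannot improve the worst-case convergence time by more than a constant factor. We study the dual descent algorithm that state-augmented policies are trained to imitate, with exact maximizers and a common constant step size. For each $N\ge3$ and small $\epsilon$, we give a Gaussian interference network that requires $\Omega(N/\epsilon^2)$ iterations from every permutation-equivariant initialization and for every step size. Zero initialization matches this bound in both $N$ and $\epsilon$. The lower bound covers the optimal multiplier, the regression target of [1], and the output of any equivariant GNN. For $N=3$ and $N=4$, it covers all initializations.

The cause is the policy switching itself. When two groups of users take turns, the silent group briefly acquires positive multipliers, even if its constraints are slack on average. These multipliers favor giving that group the next turn, so turn-taking sustains itself. The one user with an active constraint can then need many iterations to change the mode of the network, even though its multiplier started at the optimal value.

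We complement the lower bound with two results. For two users, starting at the optimal multiplier with a small step size gives a convergence time of $O(1/\epsilon)$. For every small step size and $N\ge4$, there is a network whose regression target is farther from the optimal multiplier than the zero vector is.

The earlier lower bounds known to us have other causes. Oracle bounds for subgradient methods hide the optimum in a space of growing dimension [11]. The bound of Klein and Young [12] for Lagrangian methods uses instances that have no short accurate schedule, so the number of constraints must grow as $\epsilon$ decreases. Neely's converse [13] rests on unknown channel statistics. Here the channel and the optimal multiplier are known, a short exact schedule exists, and $N$ and $\epsilon$ are independent.

Section II states the problem, and Section III presents the results. Section IV constructs the network and describes its dynamics. Section V concludes, and the Appendices contain the proofs.

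## II. Wireless Power Control Problem

### A. Network Setup and Dual Problem

We use the power control model of [1] with constant channels. Powers and noise are normalized, so that $p\in[0,1]^N$. With $h_{ji}\ge0$ denoting the power gain from transmitter $j$ to receiver $i$, the rates are

$$r_i(p)=\log_2\Big(1+\frac{h_{ii}p_i}{1+\sum_{j\ne i}h_{ji}p_j}\Big).$$

The goal is to maximize the time-averaged sum-rate while giving every user an average rate of at least $f_{\min}>0$. We write $s(p)=r(p)-f_{\min}\mathbf 1$ for the constraint slacks and define

$$\mathcal L(p,\lambda)=\mathbf 1^\top r(p)+\lambda^\top s(p),\qquad g(\lambda)=\max_{p}\mathcal L(p,\lambda),\qquad D^\star=\min_{\lambda\ge0}g(\lambda).$$

Time sharing achieves the convex hull of the rate vectors. Under strict feasibility, convex duality shows that $D^\star$ is the optimal average sum-rate. Let $r^\star$ be an optimal average rate vector, $s^\star$ its slack, and $\lambda^\star$ an optimal multiplier. Then $\lambda^{\star\top}s^\star=0$, and $r^\star$ maximizes $(\mathbf 1+\lambda^\star)^\top r$ over the hull.

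### B. Dual Gradient Descent and Its Initialization

A *trajectory* of dual gradient descent (DGD) with step size $\eta>0$ and initialization $\lambda_0\ge0$ is any sequence satisfying

$$p_k\in\operatorname*{argmax}_{p\in[0,1]^N}\mathcal L(p,\lambda_k),\qquad \lambda_{k+1}=\big[\lambda_k-\eta\,s(p_k)\big]_+ .$$

Ties may be broken in any way. Dual variable regression computes $\lambda_0$ from the gains. Its training target $\lambda^\dagger$ is the long-run time average of the iterates $\lambda_k$.

**Definition 1 (Symmetric initialization).** Two users are *twins* if exchanging them leaves the gain matrix unchanged. An initialization is *symmetric* if it gives twins equal multipliers.

Every permutation-equivariant regressor produces symmetric initializations, whatever its size or training.

## III. Convergence Time and Initialization

### A. Preliminaries

**Assumption 1 (Bounded rates and strict feasibility).** All rates lie in $[0,R]$, and some $\hat p$ satisfies $s(\hat p)\ge\xi\mathbf 1$ with $\xi>0$.

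**Assumption 2 (Bounded multipliers).** There is an optimal multiplier with $\|\lambda^\star\|_1\le\Lambda N$, where $\Lambda\ge1$.

Assumption 1 implies Assumption 2 with $\Lambda=R/\xi$ [1, Lemma 1].

**Definition 2 (Convergence time).** Let $\bar r_K=\frac1K\sum_{k<K}r(p_k)$. The error after $K$ iterations is

$$e_K=\max\Big\{\frac{D^\star-\mathbf 1^\top\bar r_K}{N},\ \max_i\big(f_{\min}-\bar r_{K,i}\big)\Big\}.$$

The convergence time $T_\epsilon$ is the least $K\ge1$ such that $e_{K'}\le\epsilon$ for all $K'\ge K$. It is infinite if no such $K$ exists.

### B. Upper Bounds for Zero and Optimal Initialization

Our baseline is the known guarantee for zero initialization [3], [4], with its dependence on $N$ made explicit.

**Proposition 1.** *Under Assumptions 1 and 2, every trajectory with $\lambda_0=0$ and $\eta=2\epsilon/R^2$ satisfies $T_\epsilon\le\lceil4\Lambda R^2N/\epsilon^2\rceil$.*

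*Proof.* See Appendix A.

For two users, exact prediction gives a better exponent, without any growth condition on the dual function.

**Theorem 1 (Two users).** *Let $N=2$, and let Assumptions 1 and 2 hold. Every trajectory with $\lambda_0=\lambda^\star$ and $\eta\le R^{-2}\min\{\epsilon,\ \xi/(27\Lambda^2)\}$ satisfies*

$$T_\epsilon\le\lceil54\Lambda^2R/\epsilon\rceil .$$

*Proof.* See Appendix B.

### C. Lower Bound for Three or More Users

Our main result shows that this improvement ends at three users.

**Theorem 2.** *There are absolute constants $c_0,\epsilon_0>0$ such that, for every $N\ge3$ and $0<\epsilon\le\epsilon_0$, some $N$-user network with $f_{\min}=1/8$ has the following properties.*

1. *Assumptions 1 and 2 hold with $R=2$ and $\Lambda=1$. If $N\ge4$, one can take $\xi=1/30$.*
2. *The optimal multiplier is unique and has one nonzero entry. A schedule of period four is feasible and optimal over each period.*
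3. *Every trajectory with any step size $\eta>0$ and any symmetric initialization satisfies*
$$T_\epsilon\ge c_0\,N/\epsilon^2 .$$

*For $N\in\{3,4\}$, the bound holds for every initialization. In all these cases, it also holds if the averages are started at any later iteration.*

*Proof.* See Appendix F.

Thus, over networks with $N\ge3$, $R=2$ and $\Lambda=1$, the worst-case convergence time is $\Theta(N/\epsilon^2)$ even if an oracle chooses the best symmetric initialization and step size for each network. Constant-factor gains such as those measured in [1] are consistent with this result.

**Remark 1 (Scope).** The network depends on $\epsilon$, so Theorem 2 does not conflict with the fixed-instance rates of [7]. It concerns accuracy from some time onward, rather than at one prescribed deadline. We make no claim for inexact maximizers, for time-varying or per-user step sizes, or for initializations that distinguish twins when $N\ge5$.

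### D. Accuracy of the Regression Targets

Proposition 1 of [1] bounds $g(\lambda^\dagger)-D^\star$ by $\eta S^2/2$, where $S$ bounds the subgradient norms. For $R=2$, this is at most $2\eta N$. The next result shows that this order is attained, and that the target can nevertheless miss the optimal multiplier entirely.

**Proposition 2.** *There is an absolute constant $\eta_0>0$ with the following property. For every $N\ge4$ and $0<\eta\le\eta_0$, some network satisfies items 1 and 2 of Theorem 2, and all its symmetrically initialized trajectories with step size $\eta$ have the same time average $\lambda^\dagger$. They satisfy*

$$\|\lambda^\dagger-\lambda^\star\|_2>\|\lambda^\star\|_2\ge\frac N6,\qquad g(\lambda^\dagger)-D^\star\ge\frac{\eta N}{60},\qquad \lim_{K\to\infty}\big(D^\star-\mathbf 1^\top\bar r_K\big)\ge\frac{\eta N}{384}.$$

*Proof.* See Appendix G.

In particular, no bound on $\|\lambda^\dagger-\lambda^\star\|_2$ in terms of $\eta$, $N$, $R$ and $\xi$ alone can vanish as $\eta\to0$.

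## IV. Construction: Power Control With Hysteresis

Throughout, $\delta>0$ is smaller than an absolute constant. Neither this constant nor those implied by $O(\delta)$ depend on $N$.

### A. Network Configuration

For $N\ge4$, let $n=\lfloor(N-1)/3\rfloor$ and $m=N-1-2n\ge n$. The network consists of two mutually interfering groups $U$ and $V$ of $n$ users each, a bystander $o$, and a group $Z$ of $m$ users. Writing $u,v,z$ for the mean powers of the groups, we choose the gains so that

$$
r_i=\begin{cases}
\log_2\big(1+3p_i/(1+bv)\big), & i\in U,\\
\log_2\big(1+3p_i/(1+bu)\big), & i\in V,\\
\log_2\big(1+hp_o/(1+\kappa(u+v)+z)\big), & i=o,\\
\log_2(1+p_i/2), & i\in Z.
\end{cases}
$$

The group $Z$ serves only to provide a constant feasibility margin. For $N=3$, we take $n=1$ and $m=0$ and fix $z=1$, which amounts to halving the gains into $o$. In all cases, $N\le6n$.

We set $f_{\min}=1/8$. With $\gamma_\pm=2^{1/8\pm\delta}-1$, the remaining constants are

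$$b=\frac{3}{2^{1+2\delta}-1}-1,\qquad \kappa=\frac{2(\gamma_+-\gamma_-)}{2\gamma_--\gamma_+},\qquad h=(2+\kappa)\gamma_+ .$$

These choices give the following rates when $p_o=z=1$.

| Allocation | $(u,v)$ | Rate in $U$ | Rate in $V$ | Rate of $o$ |
|---|---|---|---|---|
| $\mathsf A$ | $(1,0)$ | $2$ | $0$ | $1/8+\delta$ |
| $\mathsf B$ | $(0,1)$ | $0$ | $2$ | $1/8+\delta$ |
| $\mathsf C$ | $(1,1)$ | $1+2\delta$ | $1+2\delta$ | $1/8-\delta$ |

Simultaneous transmission gives a slightly larger sum-rate than taking turns, but it leaves the bystander below its requirement.

### B. Lagrangian Maximizers

Suppose that $\lambda$ is constant on each group, with values $\lambda_U,\lambda_V,\lambda_Z$. Define

$$\alpha=1+\lambda_U,\quad \beta=1+\lambda_V,\quad \mu=\frac{1+\lambda_o}{n},\quad x=|\alpha-\beta|,\quad \theta=\alpha+\beta-\mu .$$

We call $\lambda$ *exceptional* if $\mu>20\max\{\alpha,\beta\}$.

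**Lemma 1.** *Every maximizer of $\mathcal L(\cdot,\lambda)$ over $[0,1]^N$ has $p_o=1$, is constant on each group, and satisfies the following.*

*(a) We have $z\in\{0,1\}$. If $\mu\le4$, then $z=1$.*

*(b) If $\lambda$ is not exceptional, then $(u,v)\in\{(1,0),(0,1),(1,1)\}$. If both groups transmit, then $x\le2\delta\theta$. If only one does, its multiplier is at least that of the other, and $x\ge2\delta\theta$ provided that $z=1$.*

*(c) If $\lambda$ is exceptional, then $s_o\ge4\delta/5$.*

*Proof.* See Appendix C.

Multipliers that start constant on each group therefore remain so. This includes all symmetric initializations, and all initializations when $N\in\{3,4\}$. On this network, we consider only such trajectories.

**Lemma 2.** *The network satisfies items 1 and 2 of Theorem 2. The optimal multiplier has $\lambda_o^\star=2n-1$ and is zero elsewhere. The periodic schedule $\mathsf A,\mathsf B,\mathsf C,\mathsf C$ is optimal.*

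*Proof.* See Appendix D.

### C. Policy Switching and Hysteresis

A non-exceptional step is a *reuse step* if $(u,v)=(1,1)$ and a *turn step* otherwise. Any step is *low* if $\lambda_U+\lambda_V\le3\eta/4$ and *high* otherwise. Let $\tau$ be the first low reuse step, with $\tau=\infty$ if there is none.

During low reuse, $\lambda_U$ and $\lambda_V$ vanish, and turn-taking begins when $\mu$ reaches $2$. From then on, the group that was just silent has multiplier $\eta/8$. Reuse cannot resume until $\mu$ has fallen by about $\eta/(16\delta)$, and $\mu$ falls by only $\eta\delta/n$ per step. The system thus behaves like an integrator driving a relay with hysteresis, a classical source of oscillation [14].

**Lemma 3 (Hysteresis).** *Suppose that $\tau<\infty$. Every step $k\ge\tau$ is low and has $\mu_k\le2+\eta$. If $\eta\le1$, all these steps have $z=1$, and they begin with a finite run of reuse steps followed by at least $n/(32\delta^2)$ consecutive turn steps. If $64\delta\le\eta\le1$, this run of turn steps never ends.*

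An initialization can postpone this behavior by giving large multipliers to $U$ and $V$. The next lemma shows that reuse and turn steps are not properly mixed while those multipliers drain.

**Lemma 4.** *There are finitely many high reuse steps, and all precede $\tau$. Suppose that they exist, and let $k_1$ and $k_2$ be the first and last. Given $L$, let $M$ count the steps $k<L$ with $z=0$. Then every interval of steps $I\subseteq[k_1,k_2]\cap[0,L)$ satisfies*

$$\sum_{k\in I}s_o(p_k)\le-\delta|I|+4\delta^2L+M+17 .$$

*Proofs.* See Appendix E.

**Remark 2.** A change to the update removes the delay on this network. Start at $\lambda^\star$, take $\eta\le1$, and freeze all multipliers except $\lambda_o$. By Lemma 1, $\lambda_o$ stays within $\eta\delta$ of $\lambda_o^\star$. The numbers of reuse and turn steps then differ by at most one, and $e_K=O(1/K)$. We do not claim that this remedy works on other networks.

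## V. Conclusion

We determined the worst-case convergence time of dual descent in power control when the initial multipliers can be predicted. With exact maximizers, a common constant step size and at least three users, no permutation-equivariant predictor improves on the order $N/\epsilon^2$ of zero initialization. The obstruction is a hysteresis that persists after the initial transient. Better worst-case guarantees therefore require further assumptions on the network or a change to the dynamics, for example through learned per-user step sizes.

## Appendix A: Proof of Proposition 1

Write $s_k=s(p_k)$, so that $\|s_k\|_2^2\le NR^2$. We have $D^\star\le g(\lambda_k)=\mathbf 1^\top r(p_k)+\lambda_k^\top s_k$ and

$$\|\lambda_{k+1}\|_2^2\le\|\lambda_k\|_2^2-2\eta\lambda_k^\top s_k+\eta^2NR^2 .$$

Also, $\lambda_{k+1}\ge\lambda_k-\eta s_k$. Summing over $k$ gives, for any initialization,

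$$D^\star-\mathbf 1^\top\bar r_K\le\frac{\|\lambda_0\|_2^2-\|\lambda_K\|_2^2}{2\eta K}+\frac{\eta NR^2}{2},\qquad f_{\min}-\bar r_{K,i}\le\frac{\lambda_{K,i}-\lambda_{0,i}}{\eta K}.\tag{1}$$

For $\lambda_0=0$ and $\eta=2\epsilon/R^2$, the first bound is at most $N\epsilon$.

Since $s_k$ is a subgradient of $g$, we have $(\lambda_k-\lambda^\star)^\top s_k\ge0$. Nonexpansiveness of the projection then gives $\|\lambda_K-\lambda^\star\|_2^2\le\|\lambda^\star\|_2^2+K\eta^2NR^2$. Hence the second bound in (1) is at most

$$\frac{\Lambda NR^2}{\epsilon K}+R\sqrt{N/K},$$

which is at most $\epsilon$ for all $K\ge4\Lambda R^2N/\epsilon^2$. ∎

## Appendix B: Proof of Theorem 1

If both entries of $\lambda^\star$ were positive, then $r^\star=f_{\min}\mathbf 1$, and $\hat p$ would have a larger sum-rate. We may therefore assume that $\lambda_2^\star=0$. Put $a=1+\lambda_1^\star\le3\Lambda$.

Fix a step $k$ and write $w=(\lambda_k-\lambda^\star)/\eta$, $s=s(p_k)$, $d=s-s^\star$, and $t=(1+\lambda_{k,1})/(1+\lambda_{k,2})$. The optimality of $p_k$ and of $r^\star$ gives

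$$td_1+d_2\ge0\ge ad_1+d_2 .$$

Thus $(t-a)d_1\ge0$. Since $t-a$ has the sign of $w_1-aw_2$, we obtain

$$w_1>aw_2\ \Rightarrow\ s_1\ge0,\qquad\quad w_1<aw_2\ \Rightarrow\ s_1\le s_1^\star\ \text{ and }\ s_2\ge0.\tag{2}$$

We always have $w_2\ge0$. If $w_1<0$, then $\lambda_1^\star>0$, so $s_1^\star=0$, and (2) gives $s_1\le0$. As each coordinate of $w$ moves by at most $R$ per step, $w_1\ge-R$ at all times.

Define $\Phi=a\max\{w_1,R\}+\max\{w_2,R\}$, so that $\|w\|_1\le\Phi$. We show by induction that $\Phi\le6a^2R$, which holds initially. If it holds at step $k$, comparison with $\hat p$ and the bound $\eta\le\xi/(3a^2R^2)$ give

$$as_1+s_2\ge(\mathbf 1+\lambda_k)^\top s-\eta R\|w\|_1\ge2\xi-2\xi=0.\tag{3}$$

The next value of $\max\{w_i,R\}$ is $\max\{w_i-s_i,R\}$, because the projection acts only at nonpositive values of $w_i$. There are four cases.

- If $w_1,w_2\ge2R$, then $\Phi$ changes by $-(as_1+s_2)\le0$.
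- If $w_2\ge2R>w_1$, then $s_2\ge0$ by (2). The change is at most $-s_2+a[-s_1]_+$, which is nonpositive by (3).
- If $w_2<2R$ and $w_1>2aR$, then $s_1\ge0$ by (2). The change is at most $-as_1+[-s_2]_+$, which is nonpositive by (3).
- If $w_2<2R$ and $w_1\le2aR$, the next value of $\Phi$ is at most $a(2a+1)R+3R\le6a^2R$.

This completes the induction. By (1), each user's shortfall is at most $6a^2R/K$. Since $w_1\ge-R$, we also have $\|\lambda^\star\|_2^2-\|\lambda_K\|_2^2\le2\eta aR$. The sum-rate loss per user is therefore at most $aR/(2K)+\eta R^2/2$. Both errors are at most $\epsilon$ for all $K\ge6a^2R/\epsilon$. ∎

## Appendix C: Proof of Lemma 1

The bystander causes no interference, so $p_o=1$. Replacing the powers in a group by their mean changes no interference term. By strict concavity, it raises that group's total rate unless the powers were already equal. Maximizers are thus constant on each group, and $(u,v,z)$ maximizes

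$$F=\alpha r_U+\beta r_V+\mu\,\phi(u+v,z)+\zeta\log_2(1+z/2).$$

Here $r_U$ and $r_V$ are the common rates in the two groups, $\zeta=m(1+\lambda_Z)/n$, and

$$\phi(y,z)=\log_2\Big(1+\frac{h}{1+\kappa y+z}\Big).$$

As $\delta\to0$, we have $b\to2$, $\kappa=O(\delta)$, and $1+h\to2^{9/8}-1<2^{1/4}$. For small $\delta$, every allocation with $p_o=1$ therefore satisfies

$$-\delta\le s_o\le\tfrac18-\delta.\tag{4}$$

*(a)* We may assume $N\ge4$, so that $\zeta\ge1$. Substitute $z=2e^t-2$, which makes the last term of $F$ linear in $t$. Let $\psi_d(t)=\ln(2e^t-d)$. With $d=1-\kappa y\in(h,1]$, we have $\phi\ln2=\psi_{d-h}-\psi_d$. The second derivative

$$\psi_d''(t)=-\frac{2de^t}{(2e^t-d)^2}$$

is strictly decreasing in $d\in[0,1]$. Hence $F$ is strictly convex in $t$, and $z\in\{0,1\}$. By (4), moving from $z=0$ to $z=1$ changes $F$ by at least $\log_2(3/2)-\mu/8$. This is positive when $\mu\le4$.

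*(b)* Binary powers are known to maximize the unweighted sum-rate of two links [15]. We need a version that allows weights and perturbations. Let $r_U^0,r_V^0$ be the rates at $b=2$. Expansion gives

$$2^{r_U^0+r_V^0}=4-\frac{3P(u,v)}{(1+2u)(1+2v)},\qquad P=(1-u)(1-v)+2u(1-u)+2v(1-v).\tag{5}$$

On the unit square, $P$ is nonnegative and vanishes exactly at the three listed corners. At each of them, its derivative is positive along both edges leaving the corner. Thus $r_U^0+r_V^0$ is maximized exactly at these corners, with both inward partial derivatives negative. Likewise, $r_U^0$ is maximized only at $(1,0)$, where both of its inward partial derivatives are negative.

Suppose that the first claim of (b) fails along a sequence $\delta\to0$. Exchange the groups if necessary and rescale the weights so that $\alpha=1\ge\beta\ge0$ and $0\le\mu\le20$. Pass to a subsequence on which $\beta$ and the offending maximizers $(u,v)$ converge. Up to additive constants, the functions $F(\cdot,\cdot,z)$ converge in $C^1$ to

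$$G=\beta(r_U^0+r_V^0)+(1-\beta)r_U^0 .$$

The limit of the maximizers maximizes $G$. It is therefore one of the three corners, and it is $(1,0)$ if $\beta<1$. Both inward partial derivatives of $G$ are negative there. By $C^1$ convergence, the same eventually holds for $F$ throughout a fixed neighborhood of that corner. The corner is then the only possible maximizer in this neighborhood, a contradiction.

Of the two single-group corners, the better one serves the larger weight. Moreover,

$$F(1,1,z)-\max\{F(1,0,z),F(0,1,z)\}=2\delta(\alpha+\beta)-x-\mu\big[\phi(1,z)-\phi(2,z)\big].$$

The bracket equals $2\delta$ at $z=1$. It is at least $2\delta$ at $z=0$, because the rate is convex in the interference. The remaining claims of (b) follow.

*(c)* The argument in (b), applied with $\alpha=\beta$ and $\mu=0$, shows that $r_U+r_V\le2+4\delta$ on the square. Comparing the maximizer with the better of $\mathsf A$ and $\mathsf B$ now gives

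$$\mu(s_o-\delta)\ge-4\delta\max\{\alpha,\beta\}.$$

For exceptional $\lambda$, this implies $s_o\ge4\delta/5$. ∎

## Appendix D: Proof of Lemma 2

The stated multiplier has $\alpha=\beta=1$ and $\mu=2$. By Lemma 1 and the rate table, its Lagrangian maximizers are exactly $\mathsf A$, $\mathsf B$ and $\mathsf C$. The periodic schedule gives rate $1+\delta$ in $U\cup V$, rate $1/8$ to $o$, and rate $\log_2(3/2)$ in $Z$. It is feasible and satisfies complementary slackness, so both the schedule and the multiplier are optimal.

Any optimal multiplier vanishes on the slack constraints and makes $\mathsf A$ and $\mathsf C$ tie. This forces $\mu=2$ and proves uniqueness.

All rates are at most $2$, and $\|\lambda^\star\|_1\le N$. For $N\ge4$, take $u=v=p_o=1$ and power $1/2$ throughout $Z$. The smallest rate is that of the bystander. As $\delta\to0$, it tends to

$$\log_2\Big(1+\tfrac43\big(2^{1/8}-1\big)\Big)>0.164>\tfrac18+\tfrac1{30}.$$

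For $N=3$, the choice $u=v=1/2$ and $p_o=1$ has margin $\delta$. ∎

## Appendix E: Proofs of Lemmas 3 and 4

Before projection, a turn step lowers the larger of $\lambda_U,\lambda_V$ by $15\eta/8$ and raises the other by $\eta/8$. A reuse step lowers both by $(7/8+2\delta)\eta$. No step raises either by more than $\eta/8$. By (4), every step changes $\mu$ by an amount in $[-\eta/8,\eta\delta]$. Together with Lemma 1, this gives four facts.

**(F1)** A reuse step has $\theta\ge0$. Every other step has $s_o\ge4\delta/5$.

**(F2)** A low reuse step leaves $\lambda_U=\lambda_V=0$. A low turn step leaves one of them at zero and the other in $[\eta/8,\eta/2]$. In both cases, the next step is low.

**(F3)** A high non-exceptional step has $\max\{\lambda_U,\lambda_V\}>3\eta/8$. It therefore lowers $\lambda_U+\lambda_V$ by an amount in $[\eta/4,(7/4+4\delta)\eta]$, and lowers $\theta$ by an amount in $[\eta/8,2\eta]$.

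**(F4)** If step $k$ is exceptional and step $k+1$ is high, then $\theta_{k+1}<0$. Indeed, $\lambda_U+\lambda_V>\eta/2$ at step $k$, so $\theta_k<-9(\alpha_k+\beta_k)<-9\eta/2$. One step raises $\theta$ by at most $3\eta/8$.

*Proof of Lemma 3.* By (F1), $\mu$ can increase only at reuse steps. At a low reuse step, $\mu\le\alpha+\beta\le2+3\eta/4$, so its next value is at most $2+\eta$. By (F2), a low non-exceptional step is followed by a low step. An exceptional step with $\mu\le2+\eta$ has $\max\{\lambda_U,\lambda_V\}<\eta/20$, so it too is followed by a low step. Induction from $\tau$ proves the first claim.

Now let $\eta\le1$. From $\tau$ onward, $\mu\le3$, so $z=1$ and no step is exceptional. Each reuse step raises $\mu$ by $\eta\delta/n$, so a first turn step $\tau'>\tau$ exists. At that step, $\alpha=\beta=1$, and Lemma 1(b) gives $\mu_{\tau'}\ge2$.

After each step of the ensuing run of turns, $\{\lambda_U,\lambda_V\}=\{0,\eta/8\}$. A reuse step then requires $\eta/8\le2\delta(2+\eta/8-\mu)$, and hence

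$$\mu\le2-\frac{\eta}{32\delta}.$$

Each turn lowers $\mu$ by at most $\eta\delta/n$, so the run has at least $n/(32\delta^2)$ steps. If $\eta\ge64\delta$, the displayed condition is never met, because $\mu>0$. ∎

*Proof of Lemma 4.* Let $k^*$ be the first step that is low or exceptional. It is finite by (F3), and $k^*\le\tau$.

We claim that every high step $k>k^*$ has $\theta_k<0$. If step $k-1$ is exceptional, this is (F4). Otherwise, (F2) shows that step $k-1$ is high. Then $k-1>k^*$, and the claim follows by induction and (F3). By (F1), all high reuse steps therefore precede $k^*$.

All steps in $[k_1,k_2]$ are thus high and non-exceptional. Since $\theta_{k_2}\ge0$, (F3) gives $\theta_k\ge\eta(k_2-k)/8$ on this interval.

Consider the turn steps with $z=1$ in $[k_1,k_2]\cap[0,L)$. Call such a step *early* if $k\le k_2-8/\delta$. At most $8/\delta$ of them are not early. An early step has $x_k\ge2\delta\theta_k\ge2\eta$, so it lowers $x$ by exactly $2\eta$. Reuse steps do not increase $x$, and turn steps with $z=0$ increase it by at most $2\eta$.

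Suppose that there are $\nu\ge1$ early steps, the last being $\ell$. Applying Lemma 1(b) at $\ell$ and at $k_1$ gives

$$2\delta\theta_\ell\le x_\ell\le2\delta\theta_{k_1}-2\eta(\nu-1)+2\eta M .$$

By (F3), $\theta_{k_1}-\theta_\ell\le2\eta L$. Hence $\nu\le1+M+2\delta L$, which also holds if $\nu=0$.

When $z=1$, the quantity $s_o+\delta$ equals $0$ at reuse steps and $2\delta$ at turn steps. When $z=0$, it is at most $1/8$. Therefore,

$$\sum_{k\in I}\big(s_o(p_k)+\delta\big)\le2\delta\Big(1+M+2\delta L+\frac8\delta\Big)+\frac M8\le4\delta^2L+M+17 .\qquad∎$$

## Appendix F: Proof of Theorem 2

Take the network of Section IV with $\delta=400\epsilon$. Lemma 2 gives items 1 and 2. Set

$$K=\Big\lfloor\frac{n}{160\delta^2}\Big\rfloor,$$

and suppose that some trajectory, initially constant on each group, has $T_\epsilon\le K$. We derive a contradiction.

*Step 1: Consequences of accuracy.* Define $\rho(p)=(D^\star-\mathcal L(p,\lambda^\star))/n\ge0$. Then

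$$D^\star-\mathbf 1^\top r(p)=n\rho(p)+(2n-1)s_o(p).$$

Since $N\le6n$, the averages over the first $K'$ steps satisfy

$$-\epsilon\le\bar s_o\le6\epsilon,\qquad \bar\rho\le8\epsilon,\qquad\text{for every }K'\ge K.\tag{6}$$

By (F1) and (6), there are infinitely many reuse steps. Lemma 4 then gives $\tau<\infty$.

We also need two facts about the allocations along the trajectory. If $z=0$, the comparison in the proof of Lemma 1(a), with $\mu=2$, gives $\rho\ge1/4$. If $z=1$, comparison with $\mathsf A$ gives

$$\rho=2+2\delta-r_U-r_V-2s_o.\tag{7}$$

*Step 2: Step sizes $\eta>1$.* Suppose that some step $k\ge\tau$ has $x_k\ge\eta/16$. By Lemma 3, it is low and has $\mu_k\le2+\eta$, so it is not exceptional. It is not a reuse step either, because $2\delta\theta_k\le6\delta\eta<\eta/16$. It is therefore a turn step, and (F2) gives $x_{k+1}\ge\eta/8$. By induction, reuse never occurs again, contradicting Step 1.

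Thus $x_k<\eta/16$ for all $k\ge\tau$. None of these steps can give one of the groups $U,V$ a rate of at least $1$ and the other a rate of at most $1/16$. Since the step is low, doing so would produce $x_{k+1}\ge\eta/16$. Hence $(u,v)$ stays outside neighborhoods of $(1,0)$ and $(0,1)$ that do not depend on $\delta$.

We claim that $\rho\ge s_o+\delta$ at every step $k\ge\tau$.

- If $z=0$, this follows from $\rho\ge1/4$ and (4).
- At a reuse step with $z=1$, both sides vanish.
- At any other step with $z=1$, we have $0<s_o=O(\delta)$. Convexity gives $\phi(3/2,1)\le1/8$, so $u+v<3/2$. Thus $(u,v)$ is bounded away from all three zeros of $P$. By (5) and continuity, $r_U+r_V\le2-c_1$ for an absolute constant $c_1>0$. The claim follows from (7) when $\delta$ is small.

Averaging the claim and letting $K'\to\infty$ in (6) gives $8\epsilon\ge\delta-\epsilon$, which is false.

*Step 3: Step sizes $\eta\le1$.* Divide $[0,5K)$ into five blocks of length $K$. By (6), each block $I$ satisfies

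$$\Big|\sum_{k\in I}s_o(p_k)\Big|\le35\epsilon K.\tag{8}$$

Also by (6), the number of steps before $5K$ with $z=0$ is $M\le4\cdot8\epsilon\cdot5K=160\epsilon K$.

Let $\tau'$ be the first turn step after $\tau$. By Lemma 3, the run of turns starting at $\tau'$ lasts at least $5K$ steps. Cut the time axis just before each of $k_1$, $k_2+1$, $\tau$ and $\tau'$, omitting the first two cuts if there are no high reuse steps. Four cuts cannot split all five blocks. An unsplit block $I$ is of one of three kinds.

- It contains no reuse step. By (F1), its sum of bystander slacks is at least $4\delta K/5=320\epsilon K$.
- It lies in $[\tau,\tau')$. Its sum is then $-\delta K=-400\epsilon K$.
- It lies in $[k_1,k_2]$. By Lemma 4 with $L=5K$, its sum is at most
$$-\delta K+20\delta^2K+160\epsilon K+17\le-200\epsilon K .$$
Here we used $20\delta^2K+17\le\delta K/10$, which holds for small $\delta$ because $\delta K\ge1/(320\delta)$.

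Each case contradicts (8). We conclude that $T_\epsilon\ge K+1$, and so

$$T_\epsilon>\frac{n}{160\delta^2}\ge\frac{N}{960\cdot400^2\,\epsilon^2}.$$

The argument applies to every initialization that is constant on each group. Every iterate has this property, so the bound also holds when the averages are started later. ∎

## Appendix G: Proof of Proposition 2

Take the network of Section IV with $\delta=\eta/64$, where $\eta\le1$ is small enough for the lemmas to apply. By Lemmas 3 and 4, there are only finitely many reuse steps, whether or not $\tau$ is finite. By (F1), $\lambda_o$ then reaches zero and stays there.

All sufficiently late steps are consequently turn steps with $z=1$, so $\lambda_Z$ also reaches zero. By (F2) and (F3), the pair $(\lambda_U,\lambda_V)$ eventually alternates between $(0,\eta/8)$ and $(\eta/8,0)$.

Thus $\lambda^\dagger$ equals $\eta/16$ on $U\cup V$ and zero elsewhere. Its support is disjoint from that of $\lambda^\star$, and $\|\lambda^\star\|_2=2n-1\ge N/6$. This proves the first claim. Next,

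$$g(\lambda^\dagger)-D^\star\ge\lambda^{\dagger\top}s^\star=\frac{2n\eta}{16}\Big(\frac78+\delta\Big)\ge\frac{\eta N}{60}.$$

Finally, each of $\mathsf A$ and $\mathsf B$ has sum-rate $D^\star-(2n-1)\delta$, and $(2n-1)\delta\ge\eta N/384$. ∎

## References

[1] Y. B. Uslu, N. NaderiAlizadeh, M. Eisen, and A. Ribeiro, "Fast state-augmented learning for wireless resource allocation with dual variable regression," arXiv:2506.18748, 2025.

[2] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. Signal Process.*, vol. 58, no. 12, 2010.

[3] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, vol. 19, no. 4, 2009.

[4] M. J. Neely, "A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs," arXiv:1412.0791, 2014.

[5] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

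[6] L. Huang, X. Liu, and X. Hao, "The power of online learning in stochastic network optimization," arXiv:1404.1592, 2014.

[7] S. Supittayapornpong, L. Huang, and M. J. Neely, "Time-average optimization with non-convex decision set and its convergence," arXiv:1610.02617, 2016.

[8] M. Calvo-Fullana, S. Paternain, L. F. O. Chamon, and A. Ribeiro, "State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards," *IEEE Trans. Autom. Control*, 2024.

[9] N. NaderiAlizadeh, M. Eisen, and A. Ribeiro, "State-augmented learnable algorithms for resource management in wireless networks," arXiv:2207.02242, 2022.

[10] R. Garcia Camargo, Z. Wang, N. NaderiAlizadeh, and A. Ribeiro, "Long-horizon wireless link scheduling with state-augmented graph neural networks," arXiv:2607.18480, 2026.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

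[12] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, vol. 44, no. 4, 2015.

[13] M. J. Neely, "A converse result on convergence time for opportunistic wireless scheduling," arXiv:2001.01031, 2020.

[14] Ya. Z. Tsypkin, *Relay Control Systems*. Cambridge University Press, 1984.

[15] A. Gjendemsjø, D. Gesbert, G. E. Øien, and S. G. Kiani, "Binary power control for sum rate maximization over multiple interfering links," *IEEE Trans. Wireless Commun.*, vol. 7, no. 8, 2008.
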